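\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{The Capacity Region of Subcode Shaping with a Common Mismatched Decoder on the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In subcode shaping the transmitter uses only the low-power words of a large codebook, while the receiver runs the maximum likelihood decoder of the whole codebook. The random coding bounds for this receiver show a loss of rate. We ask how much loss remains when the codebook may be designed freely, but has to be reliable at each of several power levels. For the real AWGN channel, with per-codeword power constraints and an unrestricted input alphabet, we find the capacity region for any finite number of levels and prove an exponential strong converse. Rates $R_k$ (in nats) are achievable at signal-to-noise ratios $P_k$ if and only if the matrix with entries $(P_j+P_k)/2-2e^{R_k}\sinh R_j$ dominates a positive semidefinite matrix entrywise. In particular, a code at level $P_2$ and its subcode at level $P_1<P_2$ can both achieve capacity if and only if $P_1\le P_2(P_2-3)/(P_2+1)$. For codebooks that serve all levels, the smallest worst-case gap to capacity is $0.143\ldots$ bit, and the best decay of the gap at high SNR is $1/(6P^2)$ nats. The converse rests on a Gaussian extremal inequality for couplings of channel outputs.
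\end{abstract}

\section{Introduction}

A common way to meet a power constraint is to start from a large code and transmit only its low-power words. Trellis shaping \cite{forney} is the best known example. Its attraction is that the receiver keeps the decoder of the large code. This decoder is mismatched, because it gives the same weight to words that are sent and to words that are not.

Achtenberg and Raphaeli \cite{AR} observed that good performance of the large code does not imply good performance of the shaped subcode. The selected words are an exponentially small part of the codebook, and they may have more close neighbors than the typical ones. For i.i.d. random codebooks, they derived achievable rates that account for this effect. On the additive white Gaussian noise (AWGN) channel with unit noise variance, a subcode of power $P$ in a Gaussian codebook of much larger power gets the rate $\frac12\log P$. This is also the classical rate of lattice decoding \cite{loeliger}. At high SNR it falls short of the capacity $C(P)=\frac12\log(1+P)$ by about $1/(2P)$.

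These bounds concern particular ensembles, which raises the following question. \emph{Is there a codebook, of any structure, which is as good as possible both as a large code and after shaping, under one maximum likelihood (ML) decoder?} Both requirements are needed, since otherwise one could take the large code equal to the subcode. They describe a transmitter that changes its shaping while the receiver stays the same.

More formally, let $P_1<\dots<P_K$ be power levels. A codebook $\cC\subset\R^N$ contains subcodes $\cC_1,\dots,\cC_K$, where $\cC_k$ has rate $R_k$ and words of energy at most $NP_k$. The decoder returns the word of $\cC$ nearest to the channel output, and its error probability has to vanish on every subcode. For $K=2$, the set $\cC_2$ is the large code and $\cC_1$ is the shaped code. A decoder that is aware of the levels can achieve $R_k=C(P_k)$ for all $k$, by measuring the received energy first. In this paper we find all the rates that are achievable with the unaware decoder.

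\begin{example}
Let the large code have power $3$ and operate at its capacity, which is $1$ bit. The best possible rate of a subcode of power $1$ is then $\log_2\frac43\approx0.415$ bit, whereas $C(1)$ is $0.5$ bit. If the large code has power $2$ and operates at its capacity, then for large $N$ it cannot contain even one reliable word of power at most $0.3$. Both statements follow from Corollary \ref{cor:two}.
\end{example}

Thus, part of the mismatch loss cannot be removed by code design. At high SNR, however, most of it can. One sequence of codebooks has a gap to capacity of order $1/P^2$ at all large $P$, and we find the best constant.

Other work has removed the loss by changing the receiver. Erez and Zamir \cite{EZ} scale the output before lattice decoding. B\"ocherer \cite{bocherer} and Merhav and B\"ocherer \cite{MB} search the large code with a metric adapted to the shaped distribution. These receivers are tuned to the shaping in use. Our theorem also covers any fixed scaling factor above $1/2$, and shows that none of them gives capacity on an interval of powers. Codes with several classes of messages appear in unequal error protection \cite{BNZ,STD,NSD}, where the decoder is designed for the classes. The converses for mismatched decoding in \cite{KG,SB} concern a wrong metric and a single class. They show no loss in our problem, where the metric is the true likelihood.

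Our codes are random spherical codes \cite{shannon}, with a separate offset for each level. An offset that moves the ordinary codewords away from a special one was used by Nazer, Shkel and Draper \cite{NSD}. The main work is to show that no other structure does better. To this end, we couple the outputs of all the subcodes, and bound from below their correlations with the competing codewords.

This bound belongs to the family of Talagrand's transport inequality \cite{talagrand}. Its closest relatives are Fathi's symmetric inequality \cite{fathi}, the information-constrained inequality of Bai, Wu and \"Ozg\"ur \cite{BWO}, and the inequalities for many marginals of Nakamura and Tsuji \cite{NT} and Courtade and Wang \cite{CW}. In their transport form, those results use the differential entropy of the transported distribution, which is $-\infty$ for a codebook. Ours uses the mutual information across the channel. The proof borrows the coordinate-by-coordinate coupling used in \cite{talagrand} and the rotation argument used in \cite{GN,CW}.

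The paper proceeds as follows. Section \ref{sec:prelim} fixes notation and recalls standard tools. Section \ref{sec:construction} states the main results and gives the code construction. Section \ref{sec:corr} proves the correlation inequality, and Section \ref{sec:converse} derives the converse from it. Section \ref{sec:special} evaluates the region in special cases.

\section{\label{sec:prelim}Preliminaries}

Logarithms are natural and rates are in nats, unless bits are specified. Bold letters denote vectors in the signal space. The channel is $\bs Y=\bs X+\bs Z$, where $\bs Z$ is standard Gaussian, with density $\phi$, and is independent of $\bs X$. For an input distribution $\pi$ on $\R^n$ with a finite second moment, we write
\begin{equation}
I(\pi)=I(\bs X;\bs Y),\qquad m_\pi(\bs y)=\E[\bs X\mid\bs Y=\bs y].
\end{equation}
The output density $p$ is smooth and positive. For $n=1$, differentiation under the integral gives
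\begin{equation}
y-m_\pi(y)=\E[Z\mid Y=y]=-\frac{p'(y)}{p(y)},\qquad m_\pi'(y)=\Var(X\mid Y=y)\ge0.\label{eq:tweedie}
\end{equation}

A \emph{coupling} of several distributions is a joint distribution that has them as its marginals. The \emph{quantile coupling} of distributions on $\R$ applies all their quantile functions to one variable $U$, uniform on $(0,1)$. We use three standard facts.
\begin{enumerate}
\item Among pairs of square-integrable real variables with given marginals, the expected product is largest when both are nondecreasing functions of one uniform variable \cite[Section 2.2]{villani}.
\item If $f$ is $L$-Lipschitz on $\R^n$, then for every $\ell>0$ \cite[Theorem 5.6]{BLM}
\begin{equation}
\Pr\bigl\{f(\bs Z)>\E f(\bs Z)+L\sqrt{2\ell}\bigr\}\le e^{-\ell}.\label{eq:conc}
\end{equation}
\item If $\bs B$ is uniform on a sphere about the origin in $\R^n$, $n\ge2$, then for every fixed $\bs y$ and $0\le\rho<1$
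\begin{equation}
\Pr\bigl\{\langle\bs B,\bs y\rangle>\rho\|\bs B\|\|\bs y\|\bigr\}\le(1-\rho^2)^{(n-1)/2}.\label{eq:cap}
\end{equation}
\end{enumerate}

\begin{defn}
A real $K\times K$ matrix $A$, not necessarily symmetric, is \emph{admissible} if its entries are nonnegative and $v^TAv\ge0$ for every $v\in\R^K$.
\end{defn}

Positive semidefinite matrices are always taken to be symmetric.

\begin{lem}
\label{lem:dual}Let $\Lambda$ be a real $K\times K$ matrix. If no positive semidefinite $G$ satisfies $G_{jk}\le\Lambda_{jk}$ for all $j,k$, then $\sum_{j,k}A_{jk}\Lambda_{jk}<0$ for some admissible $A$.
\end{lem}
\begin{IEEEproof}
The matrices $G+H$, with $G$ positive semidefinite and $H$ entrywise nonnegative, form a convex cone. It is closed, since along a convergent sequence of such sums the diagonal of $G$, and hence $G$ itself, stays bounded. By assumption $\Lambda$ is outside this cone. A separating hyperplane gives a matrix $A$ whose inner product is negative with $\Lambda$ and nonnegative with every member of the cone. Testing against $vv^T$, and against the matrices with a single positive entry, shows that $A$ is admissible.
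\end{IEEEproof}

\section{\label{sec:construction}Shaped codes with a common decoder}

A codebook is a finite set $\cC\subset\R^N$. For a fixed $\theta\in(0,1)$, the decoder returns the word $\bs x\in\cC$ that maximizes
\begin{equation}
s(\bs x,\bs y)=\langle\bs x,\bs y\rangle-\theta\|\bs x\|^2,\label{eq:metric}
\end{equation}
with ties counted as errors. The case $\theta=1/2$ is ML decoding over $\cC$, which is the mismatched decoder of \cite{AR}. In general, the decoder returns the word nearest to $\bs y/(2\theta)$.

\begin{defn}
\label{def:ach}Let $0\le P_1<\dots<P_K$. A \emph{subcode at level $k$} is a nonempty set $\cC_k\subseteq\cC$ whose words satisfy $\|\bs x\|^2\le NP_k$. Different subcodes may overlap. The rates $R_1,\dots,R_K\ge0$ are \emph{achievable} if there are codebooks and subcodes, indexed by $N$, such that for every $k$
\begin{equation}
\liminf_{N\to\infty}\frac1N\log|\cC_k|\ge R_k,
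\end{equation}
and the error probability of the decoder of $\cC$, averaged over the words of $\cC_k$, tends to zero.
\end{defn}

This definition includes the selection of one word from each coset, as in trellis shaping. It places no restriction on how the codebook or the subcodes are produced.

\subsection{Summary of the Main Results}

The achievable rates are described by the matrix
\begin{equation}
\Lambda_{jk}=\theta P_j+(1-\theta)P_k-2e^{R_k}\sinh R_j,\qquad1\le j,k\le K.\label{eq:Lambda}
\end{equation}

\begin{thm}
\label{thm:main}Let $\theta\in(0,1)$, $0\le P_1<\dots<P_K$ and $R_1,\dots,R_K\ge0$.
\begin{enumerate}
\item Suppose that some positive semidefinite matrix $G$ satisfies
\begin{equation}
G_{jk}\le\Lambda_{jk}\qquad\text{for all }j,k.\label{eq:cond}
\end{equation}
Then the rates are achievable, and even the maximal error probability over the whole codebook can be made to vanish.
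\item Otherwise there is $c>0$ with the following property. For all large $N$, every codebook with subcodes of sizes $|\cC_k|\ge e^{N(R_k-c)}$ has a level $k$ at which the average probability of correct decoding is below $e^{-cN}$.
\end{enumerate}
\end{thm}

The diagonal entry $\Lambda_{kk}=1+P_k-e^{2R_k}$ is the power that subcode $k$ has in excess of what its rate requires, so $\Lambda_{kk}\ge0$ is the usual bound $R_k\le C(P_k)$. The entry $\Lambda_{jk}$ describes the competition from subcode $j$ when a word of subcode $k$ is sent. The excess power is spent on offsets that move the subcodes apart, and $G$ holds the inner products of these offsets.

Section \ref{sec:special} derives three consequences for ML decoding. For two levels, the region has a closed form (Corollary \ref{cor:two}). If all levels $P>0$ are served, the minimum energy per bit doubles, and the smallest worst-case gap to capacity is $0.143\ldots$ bit (Corollary \ref{cor:all}). If all large levels are served, the smallest value of $\limsup_{P\to\infty}P^2(C(P)-R(P))$ is $1/6$ (Corollary \ref{cor:high}).

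\subsection{Code construction}

Each codeword consists of a short header, common to its subcode, and a random body.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, part 1]
Fix $\epsilon\in(0,1)$. Raise the diagonal entries of $(1-\epsilon)G$ to $\Lambda_{kk}$. The result is still positive semidefinite, so there are $\bs h_1,\dots,\bs h_K\in\R^K$ with
\begin{equation}
\|\bs h_k\|^2=\Lambda_{kk},\qquad\langle\bs h_j,\bs h_k\rangle=(1-\epsilon)G_{jk}\quad(j\ne k).
\end{equation}
The words of $\cC_k$ are $(\sqrt N\bs h_k,\bs B)$, where the body $\bs B\in\R^{N-K}$ is uniform on the sphere of squared radius $N(e^{2R_k}-1)$. All bodies are drawn independently, and $\cC$ is the union of the subcodes. Every word of $\cC_k$ has energy exactly $NP_k$.

If $R_k=0$, the subcode has one word. Otherwise it has $\lceil e^{Nr_k}\rceil$ words, where
\begin{equation}
r_k=-\frac{1-\epsilon}{2}\log(1-\rho_k^2),\qquad\rho_k=(1-\epsilon)\sqrt{1-e^{-2R_k}}.
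\end{equation}
Note that $r_k\to R_k$ as $\epsilon\to0$.

Let $\bs x\in\cC_k$ be sent, and split the output into its header $\bs Y_h$ and its body $\bs Y_b$. By the law of large numbers, in probability,
\begin{equation}
\frac{s(\bs x,\bs Y)}N\to(1-\theta)P_k,\qquad\frac{\bs Y_h}{\sqrt N}\to\bs h_k,\qquad\frac{\|\bs Y_b\|}{\sqrt N}\to e^{R_k}.\label{eq:lln}
\end{equation}
The other bodies are independent of $\bs Y$. By (\ref{eq:cap}) and the union bound, with probability tending to one, every other word $\bs x'=(\sqrt N\bs h_j,\bs B')$ of every subcode $\cC_j$ satisfies
\begin{equation}
\frac{\langle\bs B',\bs Y_b\rangle}N\le\rho_j\frac{\|\bs B'\|\|\bs Y_b\|}N=(1-\epsilon)\,2e^{R_k}\sinh R_j+o(1).
\end{equation}
For $j\ne k$, condition (\ref{eq:cond}) then gives
\begin{align}
\frac{s(\bs x',\bs Y)}N&\le(1-\epsilon)\bigl(G_{jk}+2e^{R_k}\sinh R_j\bigr)-\theta P_j+o(1)\nonumber\\
&\le(1-\theta)P_k-\epsilon\bigl(\theta P_j+(1-\theta)P_k\bigr)+o(1).
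\end{align}
For $j=k$ there are other words only if $R_k>0$, and they satisfy
\begin{equation}
\frac{s(\bs x',\bs Y)}N\le(1-\theta)P_k-\epsilon\bigl(e^{2R_k}-1\bigr)+o(1).
\end{equation}
In both cases the coefficient of $\epsilon$ is strictly negative. Comparing with (\ref{eq:lln}), the transmitted word has the largest metric with probability tending to one.

Hence the sum of the $K$ average error probabilities vanishes for some sequence of realizations. Keep the best $\lceil|\cC_k|/2\rceil$ words of each subcode. Deleting words only enlarges the remaining decision regions, so the maximal error probability now vanishes. Finally, let $\epsilon$ decrease to zero slowly with $N$.
\end{IEEEproof}

\section{\label{sec:corr}Correlation between codewords and outputs}

In the construction, the bodies of subcode $j$ reach a correlation of about $2e^{R_k}\sinh R_j$ per symbol with an output of subcode $k$. Offsets can lower one such correlation, but only by raising others. This section proves that no inputs with the same mutual informations can lower an admissible weighted sum of these correlations.

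Let $\Pi=(\pi_1,\dots,\pi_K)$ be a tuple of input distributions on $\R^n$. All input distributions are assumed to have finite second moments. For an admissible $A$, define
\begin{align}
S_A(\Pi)&=\sup\sum_{j,k}A_{jk}\,\E\langle m_{\pi_j}(\bs Y_j),\bs Y_k\rangle,\label{eq:S}\\
\Phi_A(u)&=\sum_{j,k}A_{jk}\,2e^{u_k}\sinh u_j,\qquad u\in[0,\infty)^K.
\end{align}
The supremum is over all couplings $(\bs Y_1,\dots,\bs Y_K)$ of the $K$ output distributions.

\begin{thm}
\label{thm:corr}For every admissible $A$ and every tuple $\Pi$ on $\R^n$,
\begin{equation}
S_A(\Pi)\ge n\,\Phi_A\!\left(\frac{I(\pi_1)}n,\dots,\frac{I(\pi_K)}n\right).\label{eq:corr}
\end{equation}
\end{thm}

Adding $\eta$ times the identity to $A$ adds $\eta\sum_k\E\|\bs X_k\|^2$ to $S_A$, because $\E\langle m_\pi(\bs Y),\bs Y\rangle=\E\|\bs X\|^2$. Both sides of (\ref{eq:corr}) are therefore continuous in $\eta$. For the rest of this section we may assume that
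\begin{equation}
v^TAv\ge\eta\|v\|^2\quad\text{for all }v,\text{ with }\eta>0.\label{eq:strict}
\end{equation}
Fix $\lambda\in[0,\infty)^K$, to be chosen later, and put
\begin{equation}
F(\Pi)=S_A(\Pi)-\sum_k\lambda_kI(\pi_k).
\end{equation}
Let $V$ be the infimum of $F$ over scalar tuples, i.e., those with $n=1$. We show that $F\ge nV$ in dimension $n$, and then that Gaussian inputs attain $V$.

\subsection{Reduction to scalar inputs}

\begin{lem}
\label{lem:scalar}For scalar tuples, the following statements hold.
\begin{enumerate}
\item The quantile coupling of the outputs attains the supremum in (\ref{eq:S}).
\item If $\Pi^{(l)}\to\Pi$ weakly with bounded second moments, then $F(\Pi)\le\liminf_lF(\Pi^{(l)})$.
\item The infimum $V$ is finite and attained.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
By (\ref{eq:tweedie}), each $m_{\pi_j}$ is nondecreasing. Under the quantile coupling, $m_{\pi_j}(Y_j)$ and $Y_k$ are thus nondecreasing functions of the same $U$. This coupling maximizes every term of (\ref{eq:S}) at once, and the weights are nonnegative. This proves the first statement. The other two are proved in the Appendix.
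\end{IEEEproof}

Since one coupling is optimal for all pairs $(j,k)$, we can condition all $K$ outputs on a common past.

\begin{lem}
\label{lem:chain}Let $\Pi$ be a tuple on $\R^n$, and let $\Pi_1$ be the scalar tuple of the distributions of its first coordinates. Then
\begin{equation}
F(\Pi)\ge F(\Pi_1)+(n-1)V\ge nV.
\end{equation}
\end{lem}
\begin{IEEEproof}
We use the Knothe--Rosenblatt coupling. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and let a superscript $i$ denote the first $i$ coordinates. For each $k$, generate $Y_{k,i}$ by applying to $U_i$ the quantile function of the $i$th output coordinate, conditioned on $Y_k^{i-1}$. Each $\bs Y_k$ has the correct distribution. The conditional distribution functions are continuous and strictly increasing, so $Y_k^i$ and $U^i$ determine each other. In particular, $Y_{k,i}$ is a function of $Y_j^i$ for all $j$ and $k$.

Let $\pi_{k,i}$ be the conditional distribution of the $i$th input coordinate given $Y_k^{i-1}$, for the input $\pi_k$. Then $\Pi_i=(\pi_{1,i},\dots,\pi_{K,i})$ is a scalar tuple that depends on $U^{i-1}$, and its second moments are almost surely finite. The $i$th noise sample is independent of the input and of the past outputs. Hence, given $U^{i-1}$, the variables $Y_{1,i},\dots,Y_{K,i}$ form the quantile coupling of the outputs of $\Pi_i$. For the same reason, the tower property gives
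\begin{equation}
\E\bigl[(m_{\pi_j}(\bs Y_j))_i\mid Y_j^i\bigr]=m_{\pi_{j,i}}(Y_{j,i}).
\end{equation}
Since $Y_{k,i}$ is a function of $Y_j^i$, it follows that
\begin{equation}
\E\langle m_{\pi_j}(\bs Y_j),\bs Y_k\rangle=\sum_{i=1}^n\E\bigl[m_{\pi_{j,i}}(Y_{j,i})\,Y_{k,i}\bigr].
\end{equation}
Multiply by $A_{jk}$, sum, and condition the $i$th term on $U^{i-1}$. By the first statement of Lemma \ref{lem:scalar},
\begin{equation}
S_A(\Pi)\ge\sum_{i=1}^n\E S_A(\Pi_i).
\end{equation}
The chain rule for the differential entropy $h$ conditions on the same past:
\begin{equation}
I(\pi_k)=\sum_{i=1}^n\bigl(h(Y_{k,i}\mid Y_k^{i-1})-h(Z)\bigr)=\sum_{i=1}^n\E I(\pi_{k,i}).
\end{equation}
Thus $F(\Pi)\ge\sum_i\E F(\Pi_i)$. The tuple $\Pi_1$ is deterministic, and every $F(\Pi_i)$ is at least $V$.
\end{IEEEproof}

\subsection{Optimality of Gaussian inputs}

\begin{lem}
\label{lem:gauss}There is $u\in[0,\infty)^K$ with $V=\Phi_A(u)-\langle\lambda,u\rangle$.
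\end{lem}
\begin{IEEEproof}
Let the scalar tuple $\Pi$ attain $V$, and let $\mu\in\R^K$ be its vector of means. Centering the inputs leaves the mutual informations unchanged and lowers $S_A$ by $\mu^TA\mu\ge0$. We may therefore take $\Pi$ to be centered.

Let $\Pi^{\otimes l}$ be the tuple of $l$-fold product distributions. Its conditional means act coordinatewise, and any coupling of its outputs induces a coupling of the outputs of $\Pi$ in each coordinate. Hence $S_A(\Pi^{\otimes l})\le lS_A(\Pi)$, and so $F(\Pi^{\otimes l})\le lV$.

Applying one orthogonal matrix to all $K$ inputs does not change $F$, because the noise and the inner product are invariant. Choose a matrix with first row $(1,\dots,1)/\sqrt l$. The first coordinates of the rotated inputs are normalized sums of $l$ independent copies. Denote their tuple of distributions by $\Pi^{(l)}$. Lemma \ref{lem:chain} gives
\begin{equation}
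F(\Pi^{(l)})+(l-1)V\le F(\Pi^{\otimes l})\le lV,
\end{equation}
so $F(\Pi^{(l)})\le V$ for all $l$. By the central limit theorem and the second statement of Lemma \ref{lem:scalar}, a tuple of centered Gaussian inputs, possibly with zero variances, attains $V$.

Write these variances as $e^{2u_k}-1$, so that the mutual informations are $u_k$. The quantile coupling is $Y_k=e^{u_k}W$, with one standard Gaussian $W$. The conditional mean of input $j$ is $(1-e^{-2u_j})Y_j=2W\sinh u_j$. Hence $S_A=\Phi_A(u)$ for this tuple.
\end{IEEEproof}

The next lemma shows that time sharing between Gaussian inputs brings no gain.

\begin{lem}
\label{lem:convex}For every admissible $A$, the function $\Phi_A$ is convex on $[0,\infty)^K$ and nondecreasing in each variable.
\end{lem}
\begin{IEEEproof}
Each term is nondecreasing. Since $2e^{u_k}\sinh u_j=e^{u_j+u_k}-e^{u_k-u_j}$, the second derivative in the direction $v$ is
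\begin{align}
&\sum_{j,k}A_{jk}\Bigl(e^{u_j+u_k}(v_j+v_k)^2-e^{u_k-u_j}(v_j-v_k)^2\Bigr)\nonumber\\
&\qquad=4\sum_{j,k}A_{jk}(v_je^{u_j})(v_ke^{u_k})+\sum_{j,k}A_{jk}(v_j-v_k)^2\,2e^{u_k}\sinh u_j.
\end{align}
The first sum is nonnegative because the quadratic form of $A$ is. The second is nonnegative because the entries of $A$ and $u$ are.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:corr}]
Let $u_k^\star=I(\pi_k)/n$, and choose $\lambda=\nabla\Phi_A(u^\star)$. By Lemma \ref{lem:convex}, $\lambda$ is nonnegative, and $u^\star$ minimizes $\Phi_A(u)-\langle\lambda,u\rangle$ on $[0,\infty)^K$. Lemmas \ref{lem:chain} and \ref{lem:gauss} now yield
\begin{equation}
S_A(\Pi)-n\langle\lambda,u^\star\rangle=F(\Pi)\ge nV\ge n\Phi_A(u^\star)-n\langle\lambda,u^\star\rangle,
\end{equation}
which is (\ref{eq:corr}).
\end{IEEEproof}

\section{\label{sec:converse}Mismatched decoding: the converse}

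Correct decoding has two consequences. Each subcode carries a mutual information close to its rate, and no subcode correlates too well with the outputs of another. Theorem \ref{thm:corr} then bounds the rates. Both consequences hold even when the probability of correct decoding is small. For the first we use concentration of the information density, as in \cite{PV}.

\begin{lem}
\label{lem:code}Suppose that the average probability of correct decoding on each subcode $\cC_k$ is at least $\delta>0$. Put
\begin{equation}
\ell=\log\frac4\delta,\qquad\tau=2\sqrt{2NP_K\ell}.
\end{equation}
Then there are distributions $\pi_k$ on $\cC_k$ such that
\begin{equation}
I(\pi_k)\ge\log|\cC_k|-\tau-2\ell,\label{eq:info}
\end{equation}
and such that, for every coupling of their outputs and all $j,k$,
\begin{equation}
\E\langle m_{\pi_j}(\bs Y_j),\bs Y_k\rangle\le N\bigl(\theta P_j+(1-\theta)P_k\bigr)+\tau.\label{eq:upper}
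\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\cB_k$ consist of the words of $\cC_k$ that are decoded correctly with probability at least $\delta/2$. Then $|\cB_k|\ge(\delta/2)|\cC_k|$. Let $\pi_k$ be uniform on $\cB_k$, and let $p_k$ be its output density. Any two words of these sets are at distance at most $L=2\sqrt{NP_K}$, and $\tau=L\sqrt{2\ell}$.

For $\bs x\in\cB_k$, put $\imath_{\bs x}(\bs y)=\log\bigl(\phi(\bs y-\bs x)/p_k(\bs y)\bigr)$ and $D_{\bs x}=\E\,\imath_{\bs x}(\bs x+\bs Z)$. The average of $D_{\bs x}$ over $\cB_k$ is $I(\pi_k)$. The function
\begin{equation}
\imath_{\bs x}(\bs x+\bs z)=-\log\Bigl(\frac1{|\cB_k|}\sum_{\bs x'\in\cB_k}e^{\langle\bs x'-\bs x,\bs z\rangle-\|\bs x'-\bs x\|^2/2}\Bigr)
\end{equation}
is $L$-Lipschitz in $\bs z$. Let $\Omega_{\bs x}$ be the decision region of $\bs x$ under the decoder of $\cC$. Split this region according to whether $\imath_{\bs x}$ exceeds $D_{\bs x}+\tau$. By (\ref{eq:conc}),
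\begin{equation}
\frac\delta2\le\Pr\{\bs x+\bs Z\in\Omega_{\bs x}\}\le\frac\delta4+e^{D_{\bs x}+\tau}\int_{\Omega_{\bs x}}p_k.
\end{equation}
The decision regions are disjoint, so Jensen's inequality gives
\begin{equation}
1\ge\frac\delta4\sum_{\bs x\in\cB_k}e^{-D_{\bs x}-\tau}\ge\frac\delta4|\cB_k|\,e^{-I(\pi_k)-\tau}.
\end{equation}
This proves (\ref{eq:info}).

Next, fix $j$ and $\bs x\in\cB_k$, and consider
\begin{equation}
f(\bs z)=\max_{\bs x'\in\cB_j}s(\bs x',\bs x+\bs z)-s(\bs x,\bs x+\bs z).
\end{equation}
This function is also $L$-Lipschitz. It is nonpositive whenever $\bs x$ is decoded correctly, which has probability at least $\delta/2$. Applying (\ref{eq:conc}) to $-f$ shows that $\E f(\bs Z)\le\tau$. Since $\E s(\bs x,\bs x+\bs Z)=(1-\theta)\|\bs x\|^2$, averaging over $\bs x$ gives
\begin{equation}
\E\max_{\bs x'\in\cB_j}s(\bs x',\bs Y_k)\le(1-\theta)NP_k+\tau.\label{eq:max}
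\end{equation}
The vector $m_{\pi_j}(\bs Y_j)$ lies in the convex hull of $\cB_j$. Under any coupling, therefore,
\begin{equation}
\langle m_{\pi_j}(\bs Y_j),\bs Y_k\rangle\le\max_{\bs x'\in\cB_j}\langle\bs x',\bs Y_k\rangle\le\theta NP_j+\max_{\bs x'\in\cB_j}s(\bs x',\bs Y_k).
\end{equation}
Taking expectations and using (\ref{eq:max}) proves (\ref{eq:upper}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, part 2]
By Lemma \ref{lem:dual}, some admissible $A$ satisfies
\begin{equation}
\Phi_A(R_1,\dots,R_K)>\sum_{j,k}A_{jk}\bigl(\theta P_j+(1-\theta)P_k\bigr).\label{eq:violate}
\end{equation}
Suppose that $|\cC_k|\ge e^{N(R_k-c)}$ for all $k$, and that the average probability of correct decoding is at least $\delta=e^{-cN}$ at every level. Put
\begin{equation}
u_k=\max\Bigl\{0,\;R_k-c-\frac{\tau+2\ell}N\Bigr\}.
\end{equation}
Apply Theorem \ref{thm:corr} to the distributions of Lemma \ref{lem:code}. Since $\Phi_A$ is nondecreasing,
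\begin{equation}
\Phi_A(u)\le\frac{S_A(\Pi)}N\le\sum_{j,k}A_{jk}\Bigl(\theta P_j+(1-\theta)P_k+\frac\tau N\Bigr).
\end{equation}
As $N\to\infty$, we have $\ell/N\to c$ and $\tau/N\to2\sqrt{2P_Kc}$. If $c$ is small enough, the continuity of $\Phi_A$ contradicts (\ref{eq:violate}) for all large $N$.
\end{IEEEproof}

\section{\label{sec:special}Special cases}

Except in the last subsection, the decoder is ML, so $\theta=1/2$. It is convenient to write $\sigma_k=e^{R_k}$ and $d_k=1+P_k-\sigma_k^2$. Then
\begin{equation}
\Lambda_{jk}=\frac{d_j+d_k}2+\frac{\Delta^2}2-\frac\Delta{\sigma_j},\qquad\Delta=\sigma_j-\sigma_k,\label{eq:Delta}
\end{equation}
and the gap to capacity at level $k$ is $\frac12\log(1+d_k/\sigma_k^2)$.

\subsection{A large code and one shaped subcode}

\begin{cor}
\label{cor:two}Let $0\le P_1<P_2$ and $0\le R_1\le R_2$. Under ML decoding, these rates are achievable if and only if $d_1,d_2\ge0$ and
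\begin{equation}
2e^{R_1}\sinh R_2\le\frac{P_1+P_2}2+\sqrt{d_1d_2}.\label{eq:two}
\end{equation}
If $R_2=C(P_2)$, this condition becomes
\begin{equation}
R_1\le\min\Bigl\{C(P_1),\;C(P_2)-\log\frac{2P_2}{P_1+P_2}\Bigr\}.\label{eq:corner}
\end{equation}
Both codes can achieve capacity if and only if $P_1\le P_2(P_2-3)/(P_2+1)$.
\end{cor}
\begin{IEEEproof}
We have $\Lambda_{21}\le\Lambda_{12}$, because $R_1\le R_2$. A positive semidefinite matrix with diagonal at most $(d_1,d_2)$ has off-diagonal entry at least $-\sqrt{d_1d_2}$, and this value is attained. Thus (\ref{eq:cond}) reduces to $d_1,d_2\ge0$ and (\ref{eq:two}). At $R_2=C(P_2)$ we have $d_2=0$ and $2\sinh R_2=P_2/\sqrt{1+P_2}$, which gives (\ref{eq:corner}). The minimum there is $C(P_1)$ exactly when
\begin{equation}
(P_1+P_2)^2(1+P_2)-4P_2^2(1+P_1)=(P_2-P_1)\bigl(P_2(P_2-3)-P_1(P_2+1)\bigr)
\end{equation}
is nonnegative.
\end{IEEEproof}

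When the right side of (\ref{eq:corner}) is negative, even a subcode with a single word is impossible. For $P_2>3$, a sufficiently large reduction of power is free of mismatch loss, while every small reduction has a loss.

\subsection{All power levels}

Let $J\subseteq[0,\infty)$ be an interval. We call a continuous function $R:J\to[0,\infty)$ an \emph{achievable profile} if one sequence of codebooks has vanishing maximal error probability and satisfies
\begin{equation}
\liminf_{N\to\infty}\frac1N\log\bigl|\{\bs x\in\cC:\|\bs x\|^2\le NP\}\bigr|\ge R(P)\qquad\text{for every }P\in J.\label{eq:profile}
\end{equation}
For such codebooks every selection of codewords is reliable, whether or not the selected words are typical.

A profile is achievable if and only if (\ref{eq:cond}) can be met on every finite subset of $J$. Necessity follows from Theorem \ref{thm:main}. For sufficiency, enumerate a dense subset of $J$, including the left endpoint if it belongs to $J$. Apply the theorem to the first $K$ points, and let $K$ grow slowly with $N$. This gives (\ref{eq:profile}) on the dense subset. It extends to $J$, since the count is nondecreasing in $P$ and $R$ is continuous.

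\begin{cor}
\label{cor:all}Under ML decoding, every achievable profile on $(0,\infty)$ satisfies $R(P)\le\arsinh(P/4)$. The profile
\begin{equation}
R^\star(P)=\begin{cases}\arsinh(P/4),&0\le P\le2,\\ \arsinh\bigl(\tfrac12\sqrt{P-1}\bigr),&P\ge2,\end{cases}
\end{equation}
is achievable on $[0,\infty)$. Consequently, with $P^\star=(2\sqrt{13}-4)/3$,
\begin{equation}
\min_R\,\sup_{P>0}\bigl(C(P)-R(P)\bigr)=C(P^\star)-\arsinh\frac{P^\star}4=0.0993\ldots\text{ nats}=0.143\ldots\text{ bit},\label{eq:minimax}
\end{equation}
where the minimum is over the achievable profiles on $(0,\infty)$.
\end{cor}
\begin{IEEEproof}
For the upper bound, use (\ref{eq:two}) with $P_2=P$ and $R_1=0$, and let $P_1\to0$.

For $R^\star$ we show that $G=0$ works. By (\ref{eq:Delta}), it suffices to check that
\begin{equation}
d_j\ge\frac{2\Delta}{\sigma_j}-\Delta^2\qquad\text{for all }\Delta\le\sigma_j-1.\label{eq:suff}
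\end{equation}
This includes $d_j\ge0$, at $\Delta=0$. The right side increases up to $\Delta=1/\sigma_j$, where it takes its maximum $\sigma_j^{-2}$. If $P_j\ge2$, then $P_j=1+(\sigma_j-1/\sigma_j)^2$. Hence $d_j=\sigma_j^{-2}$, and (\ref{eq:suff}) holds. If $P_j\le2$, then $P_j=2(\sigma_j-1/\sigma_j)$. Hence $\sigma_j-1\le1/\sigma_j$, and $d_j$ equals the right side at $\Delta=\sigma_j-1$. Again (\ref{eq:suff}) holds.

For $P\ge2$ the gap of $R^\star$ is $\frac12\log(1+e^{-4R^\star(P)})$, which decreases. On $[0,2]$ its derivative is $1/(2+2P)-1/\sqrt{16+P^2}$, which changes sign only at $P^\star$. The gap is therefore largest at $P^\star$, where $R^\star$ meets the upper bound. This proves (\ref{eq:minimax}).
\end{IEEEproof}

Since $\arsinh(P/4)\le P/4$, with ratio tending to one as $P\to0$, the minimum energy per bit of a profile on $(0,\infty)$ is twice that of a matched system.

\subsection{High SNR}

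The profile $R^\star$ uses orthogonal offsets, and its gap is asymptotic to $1/(2P^2)$. Correlated offsets reduce the gap by a factor of three, and no codebook reduces it further.

\begin{cor}
\label{cor:high}Under ML decoding, the profile on $[1/3,\infty)$ defined by
\begin{equation}
P=e^{2R}-1+\tfrac13e^{-2R},\qquad R\ge0,\label{eq:third}
\end{equation}
is achievable, and it satisfies $P^2(C(P)-R(P))\to1/6$. Every achievable profile on an unbounded interval satisfies
\begin{equation}
\limsup_{P\to\infty}P^2\bigl(C(P)-R(P)\bigr)\ge\frac16.
\end{equation}
\end{cor}
\begin{IEEEproof}
For (\ref{eq:third}) we have $d_k=1/(3\sigma_k^2)$, which gives the stated gap. Consider the positive definite function
\begin{equation}
g(t)=\frac2{\pi^2}\sum_{l=1}^\infty\frac{\cos(\pi lt)}{l^2}.
\end{equation}
It equals $\frac13-t+\frac12t^2$ on $[0,2]$ and never exceeds $\frac13$. Hence $g(t)\le\frac13-t+\frac12t^2$ for all real $t$. Take the positive semidefinite matrix
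\begin{equation}
G_{jk}=\frac{g(t_{jk})}{\sigma_j\sigma_k},\qquad t_{jk}=\frac{\sigma_j^2-\sigma_k^2}2.
\end{equation}
By the inequality of arithmetic and geometric means, $\sigma_j\sigma_k(d_j+d_k)/2\ge1/3$. If $|\Delta|\ge2$, then (\ref{eq:Delta}) gives $\sigma_j\sigma_k\Lambda_{jk}\ge1/3\ge g(t_{jk})$. If $|\Delta|<2$, it gives
\begin{equation}
\sigma_j\sigma_k\Lambda_{jk}\ge\frac13+\frac{\sigma_j\sigma_k\Delta^2}2-\sigma_k\Delta=\frac13-t_{jk}+\frac{t_{jk}^2}2+\frac{\Delta^2}2\Bigl(1-\frac{\Delta^2}4\Bigr)\ge g(t_{jk}).
\end{equation}
Thus (\ref{eq:cond}) holds on every finite set of levels.

For the lower bound, suppose that an achievable profile has $R(P)\ge C(P)-b/P^2$ for all large $P$, with $b>0$. Fix $K$, and put
\begin{equation}
t_k=\frac{2k}K,\qquad P_k=P+2t_k,\qquad R_k=C(P_k)-\frac b{P_k^2}.
\end{equation}
These rates are achievable for large $P$. As $P\to\infty$, we have $Pd_k\to2b$, $\sigma_k/\sqrt P\to1$ and $\sqrt P(\sigma_j-\sigma_k)\to t_j-t_k$. By (\ref{eq:Delta}),
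\begin{equation}
P\Lambda_{jk}\to2b+\tfrac12(t_j-t_k)^2-(t_j-t_k).
\end{equation}
The matrix $G$ in (\ref{eq:cond}) is symmetric, and the sum of its entries is nonnegative. Hence $\sum_{j,k}\min\{\Lambda_{jk},\Lambda_{kj}\}\ge0$, and in the limit
\begin{equation}
2b\ge\frac1{K^2}\sum_{j,k}\Bigl(|t_j-t_k|-\tfrac12(t_j-t_k)^2\Bigr).
\end{equation}
As $K\to\infty$, the right side tends to $\frac23-\frac13$. Therefore $b\ge1/6$.
\end{IEEEproof}

\subsection{A fixed scaling at the receiver}

No $\theta\in(0,1)$ makes $C(P)$ an achievable profile on a nonempty open interval. Indeed, at capacity the diagonal of $\Lambda$ vanishes, which forces $G=0$. Condition (\ref{eq:cond}) then reads
\begin{equation}
\theta\sigma_j^2+(1-\theta)\sigma_k^2-1-\sigma_k\Bigl(\sigma_j-\frac1{\sigma_j}\Bigr)\ge0.
\end{equation}
The left side vanishes at $\sigma_k=\sigma_j$, so its derivative in $\sigma_k$ must vanish there too. This derivative is $(1-2\theta)\sigma_j+1/\sigma_j$, and it is zero for at most one level.

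\section{Conclusions}

We have found the capacity region of subcode shaping on the AWGN channel, when one decoder that is unaware of the shaping has to serve several power levels. The converse holds for every codebook, so it also applies to trellis codes, lattice codes and codes over a PAM constellation. The region is attained by random spherical codes with one offset for each level. When all levels are served, the unavoidable loss is $3$ dB at low SNR and of order $1/P^2$ at high SNR.

Our construction needs an unrestricted input alphabet, and the converse relies on the rotational symmetry of Gaussian noise. We have not determined the region for a fixed finite constellation, or for the binary symmetric channel with a Hamming constraint.

\appendix

We prove the second and third statements of Lemma \ref{lem:scalar}. For a scalar tuple, let $Y_1,\dots,Y_K$ be the quantile coupling of the outputs, and put $W_j=Y_j-m_{\pi_j}(Y_j)$. By (\ref{eq:tweedie}) and Jensen's inequality, $\E W_j^2\le1$ and $\E W_j^4\le3$. By the first statement of the lemma,
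\begin{equation}
F(\Pi)=\E\Bigl[\sum_{j,k}A_{jk}Y_jY_k\Bigr]-\sum_{j,k}A_{jk}\E[W_jY_k]-\sum_k\lambda_kI(\pi_k).\label{eq:split}
\end{equation}

Let $\Pi^{(l)}\to\Pi$ weakly with bounded second moments, and use the same $U$ in all the quantile couplings. The limiting output distribution functions are continuous and strictly increasing, so $Y_k^{(l)}\to Y_k$ for every value of $U$. The output densities and their derivatives converge pointwise, because $\phi$ and $\phi'$ are bounded and continuous. They are uniformly Lipschitz, so the convergence is uniform on compact sets. The limiting densities are positive, and (\ref{eq:tweedie}) gives $W_j^{(l)}\to W_j$ for every value of $U$.

We treat the three terms of (\ref{eq:split}) in turn. The integrand of the first is nonnegative, so this term is lower semicontinuous by Fatou's lemma. The products $W_j^{(l)}Y_k^{(l)}$ are bounded in $L^{4/3}$ by H\"older's inequality. They are thus uniformly integrable, and the second term converges. For the third, let $Q$ have the density $\frac12e^{-|y|}$ and let $\nu_k$ be the distribution of $Y_k$. Then
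\begin{equation}
I(\pi_k)=\E|Y_k|+\log2-D(\nu_k\parallel Q)-\tfrac12\log(2\pi e).
\end{equation}
The first absolute moments converge, since the second moments are bounded, and the divergence is weakly lower semicontinuous. Hence $I(\pi_k)\ge\limsup_lI(\pi_k^{(l)})$. Since $\lambda_k\ge0$, this proves the second statement.

Finally, put $r=(\sum_k\E Y_k^2)^{1/2}$. We have $|\E[W_jY_k]|\le r$ and $I(\pi_k)\le\frac12\log\E Y_k^2\le r$. By (\ref{eq:strict}) and (\ref{eq:split}),
\begin{equation}
F(\Pi)\ge\eta r^2-r\Bigl(\sum_{j,k}A_{jk}+\sum_k\lambda_k\Bigr).
\end{equation}
Thus $V$ is finite, and a minimizing sequence has bounded second moments. By Prokhorov's theorem, a subsequence converges weakly. Its limit has finite second moments by Fatou's lemma, and attains $V$ by the second statement.

\end{document}
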